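# Characters and the discriminating power of invariant neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each layer of a Group Representation Network carries a representation of a finite group, and the characters of these representations fix the number of free weights. We ask whether they also fix which inputs the network can tell apart. They do not: the symmetry group of the parity problem has two equivalent transitive permutation representations, one of which separates all orbits while the other cannot detect parity at any depth. However, for every finite group, the power of deep networks is determined by the number of nodes fixed by each *pair* of group elements. For inversion representations triples suffice and pairs do not. We also classify, for every $k$, the sets of layer sequences that can succeed when the available permutation representations agree on $k$-tuples.

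## 1. Introduction

A classifier with a built-in symmetry should give equal outputs on inputs in the same orbit, and it should be able to give different outputs on all other pairs. Wood and Shawe-Taylor [17] secured the first property for any finite linear group by assigning a representation to each layer of a network. They showed that the number of free weights between two layers is the inner product of the two characters. They called the second property *perfect discrimination*, and conjectured that it becomes more common as the number of parameters grows.

Equivalent representations have the same parameter counts in every architecture. This suggests the question studied here. Do equivalent layers have the same discriminating power, and if not, what must be added to the character in order to determine it?

The rest of this section gives background and notation. In Section 2 we define the $k$-fold character, prove that the twofold character determines the power of deep networks, and state a classification theorem which shows that this result is sharp. Section 3 reduces a class of networks for the parity problem to binary codes. Section 4 treats inversion representations, and Section 5 gives an explicit example. Sections 6 and 7 contain practical remarks and conclusions. The classification theorem is proved in Appendix A.

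### 1.1. Networks and their types

Let $G$ be a finite group acting linearly on the input space $V=\mathbb R^n$. We use the networks of [17]. Each hidden layer carries a permutation representation of $G$ (inversion representations are added in Section 4), each output node carries the trivial representation, and every weight matrix is a homomorphism of representations. The nodes of a layer share an activation function, which is arbitrary and includes any threshold. Output nodes are linear.

Let $P_1,\dots,P_t$ be permutation representations and let $w=w_1\cdots w_d$ be a word in the letters $1,\dots,t$. A network has *type* $w$ if its hidden layers form $d$ *levels*, where level $j$ consists of any finite number of copies of $P_{w_j}$. Each level is connected to the input and to all lower levels. There are finitely many output nodes, connected to the input and to every level.

A network *distinguishes* two inputs if its outputs on them differ. It *discriminates perfectly* if it distinguishes any two inputs in different orbits. We call the word $w$ *perfect* if some network of type $w$ discriminates perfectly.

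### 1.2. Earlier work

Regular hidden layers give universal approximation [12], whereas tensor layers of low order can have unwanted symmetries [9]. Pacini, Dong, Lepri and Santin [10] describe recursively the pairs that an architecture fails to distinguish. They prove that all continuous non-polynomial activations have the same power, and they compare layers whose stabilizers are nested. The connection with approximation by deep networks is made in [11].

Cohen and Welling [5] point out that the parameter cost of a layer is independent of the basis, while the action of a nonlinearity is not. Shayestehfar [14] separates the effects of symmetry, coordinates and activation within one layer. These works leave open whether equivalent layers can make up for one another when depth and width are unrestricted.

Equivalent transitive permutation representations need not be isomorphic as actions. This was discovered by Gassmann [6] and underlies Sunada's construction of isospectral manifolds [16]. The use of binary codes with equal weight enumerators to produce such pairs is familiar in that subject; see for example [13].

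### 1.3. Definitions and notation

The group acts on functions by $(gf)(x)=f(g^{-1}x)$. A *feature space* on a $G$-stable set $X\subseteq V$ is a finite-dimensional $G$-stable space $F$ of real functions on $X$ which contains the constants. We write $F^H$ for the fixed point subspace of a subgroup $H$, and $H_i$ for the stabilizer of node $i$ in a layer.

The constants, the inputs and the outputs of the nodes below a given layer span a feature space $F$. The possible net inputs of node $i$ of that layer, threshold included, are exactly the elements of $F^{H_i}$. Indeed, equivariance forces the net input to be fixed by $H_i$. Conversely, a weight vector producing an element of $F^{H_i}$ can be averaged over $H_i$ and then transported along the orbit of $i$, as in [17, Theorem 3.3]. We use this fact throughout.

We quote two results.

* **Finite witness theorem** ([1], extending [15]). Let $\Psi:\mathbb R^m\times\mathbb R^e\to\mathbb R$ be real analytic. For almost all $(\theta_1,\dots,\theta_{m+1})$, every $z$ with $\Psi(z,\theta_j)=0$ for all $j$ satisfies $\Psi(z,\theta)=0$ for all $\theta$.
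* **Higman's lemma** [7]. A set of words over a finite alphabet has only finitely many minimal members in the subsequence order.

## 2. Twin representations

**Definition 2.1.** The *$k$-fold character* of a matrix representation $A$ is
$$\chi_k(A)(g_1,\dots,g_k)=\sum_i A(g_1)_{ii}\cdots A(g_k)_{ii}.$$
Representations with the same $k$-fold character are *$k$-twins*.

Thus 1-twins are just equivalent representations, and $(k+1)$-twins are $k$-twins. For a permutation representation, $\chi_k$ counts the nodes fixed by all of $g_1,\dots,g_k$. This number is Burnside's mark [3] of the subgroup that they generate.

For a permutation representation $P$ and a feature space $F$, put
$$T_k(P,F)=F+\sum_i \operatorname{span}\{f_1\cdots f_k:\ f_1,\dots,f_k\in F^{H_i}\}.$$
This is a feature space, and it increases with $k$ and with $F$. It contains the outputs of any level of copies of $P$ whose activations are polynomials of degree at most $k$. By polarization, a product of $k$ functions is a linear combination of $k$th powers of their linear combinations. Hence one such level, together with $F$, can span all of $T_k(P,F)$.

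When $X$ is finite, let $T(P,F)=\bigcup_kT_k(P,F)$. For a word $w$, define $F_w$ by starting with the affine functions on $X$ and applying $T(P_{w_1},\cdot),\dots,T(P_{w_d},\cdot)$ in turn. The next lemma is a form of the activation independence proved in [10].

**Lemma 2.2.** *Let $X=Gx\cup Gy$. Some network of type $w$ distinguishes $x$ and $y$ if and only if some function in $F_w^G$ does. If this holds for all $x,y$ in different orbits, then $w$ is perfect, and perfect discrimination is achieved with the activation $\tanh$ and thresholds.*

**Proof.** On a finite set every activation agrees with a polynomial. So all node outputs lie in $F_w$, and the network outputs lie in $F_w^G$.

Conversely, a product of elements of $F^{H_i}$ is constant on the common level sets of $F^{H_i}$. A generic $f\in F^{H_i}$ has exactly these level sets. The functions $\tanh(af+b)$ span all functions of $f$, because their span is closed and they approximate step functions of $f$. Since $\dim T(P,F)\le |X|\le2|G|$, a level of $2|G|$ copies of $P$ with activation $\tanh$ can extend $F$ to $T(P,F)$. Therefore one fixed architecture with a single output realizes every element of $F_w^G$, whatever $x$ and $y$ may be.

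Let $\Psi((x,y),\theta)$ be the difference of its outputs on $x$ and $y$ when the parameters are $\theta$. This function is analytic. Under the last hypothesis of the lemma, the finite witness theorem shows that $2n+1$ copies of the architecture, with generic parameters, discriminate perfectly when placed side by side. □

We can now prove the positive result.

**Theorem 2.3.** *Let the permutation representations $P_1,\dots,P_t$ be $k$-twins of dimension $N$.*

1. *For every feature space $F$, the space $T_k(P_a,F)$ is independent of $a$.*
2. *Suppose that $k\ge2$, and let $s=\lceil\log_k 2N\rceil$. If a network of type $w$ distinguishes two inputs, then so does a network of any prescribed type of length at least $s|w|$. In particular, if $w$ is perfect, so is every word of length at least $s|w|$.*

**Proof.** 1. Give $F$ a $G$-invariant inner product. Let $P$ be one of the twins, and let $e_i=|H_i|^{-1}\sum_{h\in H_i}h$ be the orthogonal projection onto $F^{H_i}$. As operators on $F^{\otimes k}$,
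$$\Theta:=\sum_{g_1,\dots,g_k\in G}\chi_k(P)(g_1,\dots,g_k)\;g_1\otimes\cdots\otimes g_k=\sum_i|H_i|^k\,e_i^{\otimes k}.\tag{1}$$
The right side is a positive combination of orthogonal projections. Its kernel is the intersection of their kernels, so its image is $\sum_i(F^{H_i})^{\otimes k}$. If $\operatorname{mult}$ denotes multiplication of functions, it follows that
$$T_k(P,F)=F+\operatorname{mult}(\operatorname{im}\Theta).$$
By its definition, $\Theta$ depends only on $\chi_k(P)$.

2. Work on $X=Gx\cup Gy$, and write $T_k$ for the common operation of part 1. A stabilizer $H_i$ has at most $2[G:H_i]\le 2N$ orbits on $X$. By Lagrange interpolation, the algebra generated by $F^{H_i}$ is spanned by products of at most $2N\le k^s$ of its elements. Products of $H_i$-invariant functions are again invariant, so $s$ applications of $T_k$ produce all such products. Thus for any letters $a,b$,
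$$T(P_a,F)\subseteq T_k^{\,s}(F),\qquad T_k(F)\subseteq T(P_b,F).$$
All these operations are monotone and enlarge $F$. Hence $F_w\subseteq F_{w'}$ whenever $|w'|\ge s|w|$, and Lemma 2.2 applies. □

For $k=1$, Eq. (1) is a sum of subgroup norm elements, of the kind studied in [2]. For $k=2$ the theorem says that 2-twins distinguish exactly the same pairs, for every input representation, once depth is unrestricted.

Our second theorem shows that, apart from an obvious monotonicity, this is the only general restriction on which types are perfect. Let $W_n$ be the group of signed permutation matrices of size $n$ with an even number of entries $-1$. This is the Weyl group of type $D_n$. It preserves the parity function $x_1\cdots x_n$, and we call it the *parity group*.

**Theorem 2.4.** *Let $k,t\ge1$ and let $L$ be a set of words in the letters $1,\dots,t$. The following are equivalent.*

1. *There are a finite linear group, permutation representations $P_1,\dots,P_t$ which are $k$-twins, and words $u,v$, such that $L=\{w: uwv\text{ is perfect}\}$.*
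2. *For some $n$, the group $W_n$ acting on $\mathbb R^n$ has transitive permutation representations $P_1,\dots,P_t$ which are $k$-twins, such that for all letters $a,b,c$ the word $abwc$ is perfect exactly when $w\in L$.*
3. *$L$ is closed under insertion of letters, and if $k\ge2$ then $L$ is empty or contains all sufficiently long words.*

The proof is in Appendix A. As an illustration, take $k=1$ and let $L$ consist of the words in which some 1 precedes some 2. We obtain two equivalent representations, neither of which suffices by itself at any depth. The word $11121$ is perfect and the word $11211$ is not.

**Corollary 2.5.** *Let $d_1,\dots,d_t\in\{4,5,\dots\}\cup\{\infty\}$, all finite if $k\ge2$. Some parity group has transitive $k$-twins $P_1,\dots,P_t$ such that the least number of levels of $P_a$ giving perfect discrimination is exactly $d_a$.*

**Proof.** Apply Theorem 2.4 to the set of words which, for some $a$, contain the letter $a$ at least $d_a-3$ times. □

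In particular, the factor $s$ in Theorem 2.3 cannot be replaced by a function of $k$ alone.

## 3. Networks for the parity group

Let $n\ge2$. We identify a vector $g\in\mathbb F_2^n$ with the sign change $x_i\mapsto(-1)^{g_i}x_i$. Then $W_n=E\rtimes S_n$, where $E$ consists of the vectors of even weight. We write $|c|$ for the Hamming weight of $c$ and $\mathbf 1$ for the all-ones vector. Two inputs lie in the same orbit exactly when they have the same multiset of squares $x_i^2$ and their products $x_1\cdots x_n$ have the same sign.

A *code* will mean a subspace $C\subseteq\mathbb F_2^n$ containing $\mathbf 1$ and at least one vector of weight one. Then $C^\perp\le E$, and we let $P_C$ be the transitive permutation representation of $W_n$ on the cosets of $C^\perp$.

### 3.1. Twins from codes

**Lemma 3.1.** *Suppose that there is a bijection $C^k\to C'^k$ which preserves the weight of every linear combination of the members of a tuple. Then $P_C$ and $P_{C'}$ are $k$-twins.*

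**Proof.** Regard a tuple as a $k\times n$ matrix. By Fourier inversion on $\mathbb F_2^k$, the weights of the combinations of its rows determine the multiplicity of each possible column. Corresponding tuples therefore lie in the same orbit of $S_n$. Also $|C|=|C'|$.

Both $k$-fold characters vanish unless every $g_j$ lies in $E$. In that case, since $E$ is abelian,
$$\chi_k(P_C)(g_1,\dots,g_k)=\frac{|E|}{|C^\perp|}\,\#\{\pi\in S_n:\ g_1,\dots,g_k\in(\pi C)^\perp\}
=\frac{|E|}{|C^\perp||C|^k}\sum_{(c_j)\in C^k}\ \sum_{\pi\in S_n}(-1)^{\sum_j g_j\cdot\pi c_j}.$$
The inner sum depends only on the $S_n$-orbit of the tuple $(c_j)$. □

### 3.2. Reachable weights

Given codes $C_1,\dots,C_d$, define sets of integers by $R_0=\{0,1\}$ and
$$R_j=R_{j-1}\cup\bigl\{|c|:\ c\in\operatorname{span}\{c'\in C_j:\ |c'|\in R_{j-1}\}\bigr\}.\tag{2}$$

**Theorem 3.2.** *Some network with levels $P_{C_1},\dots,P_{C_d}$ discriminates perfectly if and only if $n\in R_d$. If $n\notin R_d$, every such network is invariant under all sign changes.*

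**Proof.** Any function on $\mathbb R^n$ is uniquely a sum $\sum_{c\in\mathbb F_2^n} f_c$, where $f_c$ is odd in the variables with $c_i=1$ and even in the others. Call $\{c:f_c\ne0\}$ its *spectrum*. The spectrum lies in a subspace $S$ exactly when the function is invariant under $S^\perp$.

We claim that the spectra of the outputs at level $j$ have all their weights in $R_j$. This holds for affine functions when $j=0$. Consider a node at level $j$ with stabilizer $C_j^\perp$. By induction its net input has spectrum in $\{c'\in C_j:|c'|\in R_{j-1}\}$. Let $S$ be the span of this set. The net input is invariant under $S^\perp$, so the output is too, and its spectrum lies in $S$. The outputs of the other nodes of the layer are images of this one under $W_n$, and the claim follows.

A network output is $E$-invariant, so its spectrum lies in $\{0,\mathbf 1\}$. If $n\notin R_d$, it is therefore even in every variable.

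For the converse, we arrange that whenever $|c|\in R_j$, the feature space after level $j$ contains a monomial whose exponent vector is congruent to $c$ modulo 2. This holds for $j=0$. By symmetry it is enough to treat one vector of each new weight. Such a vector can be chosen as $c'_1+\dots+c'_r$, with $c'_i\in C_j$ and $|c'_i|\in R_{j-1}$. The monomials for the $c'_i$ are $C_j^\perp$-invariant, so level $j$ can supply their product.

If $n\in R_d$, we obtain a monomial with all exponents odd. Its average over $W_n$ has the same sign as $x_1\cdots x_n$. Since $C_1$ contains a vector of weight one, the first level can also supply the sums $\sum_ix_i^{2r}$ for $r\le n$. Together these outputs determine the orbit. □

## 4. Other representations

The second main class of hidden layers in [17] consists of the *inversion representations*, whose matrices are signed permutation matrices. They are used with odd activations. We make a constant node available to all layers, so that the feature spaces still contain the constants.

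**Theorem 4.1.** *Let $Z$ and $Z'$ be inversion representations which are 3-twins. Then, with depth unrestricted, networks built from $Z$ and networks built from $Z'$ distinguish the same pairs of inputs. This can fail for 2-twins.*

**Proof.** Let $H_i=\{g:Z(g)_{ii}\neq0\}$ and $e_i=|H_i|^{-1}\sum_{h\in H_i}Z(h)_{ii}\,h$. The map $h\mapsto Z(h)_{ii}$ is a sign character of $H_i$, so $e_i$ is an orthogonal projection. The averaging argument of Section 1.3 shows that the possible net inputs of node $i$ form the space $e_iF$. Eq. (1) holds with these projections. Hence the space
$$F+\sum_i\operatorname{span}\{f_1f_2f_3:\ f_1,f_2,f_3\in e_iF\}$$
depends only on $\chi_3(Z)$. It can be produced by one level of either twin, with the cube as activation.

A product of three functions that transform by a given sign character transforms by the same character. Repeating the operation therefore gives every product of an odd number of elements of $e_iF$. On the finite set $Gx\cup Gy$ an odd activation agrees with an odd polynomial. Thus finitely many levels of either twin reproduce one level of the other.

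For the last statement, let $G$ be the group of even sign changes of $\mathbb R^4$, with standard basis $b_1,\dots,b_4$. A $G$-stable set of lines gives an inversion representation when a unit vector is chosen on each line. Let $A$ come from the twelve lines through the $b_i$ and the vectors $(\pm1,\pm1,\pm1,\pm1)$. Let $A'$ come from the twelve lines through the vectors $b_i\pm b_j$, $i<j$.

In either system, an element $g\ne\pm I$ has four eigenlines, two with each eigenvalue. If also $h\ne\pm I,\pm g$, then $\chi_2(A)(g,h)=\operatorname{tr}(gh)=0$, while $g$ and $h$ have no common eigenline in the second system. It follows that $\chi_2(A)=\chi_2(A')$. Let $P$ be the permutation representation on the eight vectors $\pm b_i$. Then $Z=A\oplus P$ and $Z'=A'\oplus P$ are 2-twins.

Work on the cube $\{\pm1\}^4$, with $F$ the affine functions. The net inputs of a node of $Z'$ lie in a space $\langle x_i,x_j\rangle$ or $\langle1,x_i\rangle$. The former is closed under triple products and the latter under all products. So $Z'$ never enlarges $F$, and cannot detect parity. With $Z$, the node for $(1,1,1,1)$ accepts every linear form, and the first level yields $x_1x_2x_3$. At the second level the node for $b_4$ accepts both $x_1x_2x_3$ and $x_4$, and we obtain their product. □

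## 5. Example

We give two equivalent transitive representations of $W_{26}$. Write a vector of length 22 as four symbols followed by six symbols, where each of the last six stands for three equal coordinates. Let $B$ and $B'$ be the row spaces of
$$\begin{pmatrix}1111&000000\\1100&110000\\1010&001100\\1111&111111\end{pmatrix}
\qquad\text{and}\qquad
\begin{pmatrix}1111&000000\\1100&110000\\1010&101000\\1111&111111\end{pmatrix}.$$
The right-hand blocks generate the classical pair of inequivalent codes of length six with equal weight enumerators. Both $B$ and $B'$ have weight enumerator
$$1+y^4+6y^8+6y^{14}+y^{18}+y^{22}.$$
Put $C=\mathbb F_2^4\oplus B$ and $C'=\mathbb F_2^4\oplus B'$. By Lemma 3.1, $P_C$ and $P_{C'}$ are equivalent. For either code, Eq. (2) gives $R_1=\{0,\dots,4\}$ and $R_2=\{0,\dots,8\}$.

1. In $B$ the first three rows have weight at most 8, and so does the sum of the last three. These vectors span $B$, so $26\in R_3$. Three levels of $P_C$ discriminate perfectly.
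2. In $B'$ the vectors of weight at most 8 form the span of the first three rows, and all other vectors have weight at least 14. Hence $R_j=\{0,\dots,12\}$ for every $j\ge3$. No network built from $P_{C'}$ detects parity, whatever its depth, width or activations.

## 6. Practical issues

The character does settle a coarser question. Let $V_P$ be the sum of the irreducible submodules of $V$ that occur in a permutation representation $P$. By Schur's lemma, a network built from $P$ depends only on the component of its input in $V_P$. Conversely, $V_P$ embeds in a sum of copies of $P$, and the power sums of the net inputs of a copy determine those inputs up to order. One level therefore recovers this component up to finitely many possibilities. Section 5 shows that the character cannot tell whether those possibilities form a single orbit.

Our results do not contradict the conjecture of [17] as a rule of thumb. They do rule out any exact criterion based on parameter counts. If a permutation layer is to be exchanged for another, equality of the twofold characters is a finite test which guarantees that no discriminating power is lost, at the cost of a logarithmic factor in depth.

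The transitive layers constructed here are far too large for simulation; those of Section 5 have $2^7\cdot26!$ nodes. Without transitivity the effect already occurs for three bits. For the even sign changes of $\mathbb R^3$, the action on the six vectors $\pm b_i$ is equivalent to the regular representation plus two trivial ones. The regular layer computes $x_1x_2x_3$, whereas the action on the vectors $\pm b_i$ never enlarges the space of affine functions on the cube.

## 7. Conclusions

We have identified the order at which character data begin to determine the discriminating power of a deep invariant network. It is two for permutation representations and three for inversion representations. Equivalent permutation layers can produce any pattern of success and failure that is compatible with inserting extra levels. Agreement to any fixed higher order adds just one constraint: if some type succeeds, then all sufficiently long types do. We have shown that the resulting loss in depth is unbounded, but we do not know whether the logarithmic bound of Theorem 2.3 has the right order.

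## Appendix A: Proof of Theorem 2.4

Condition 2 clearly implies condition 1. An inserted level can be ignored by the rest of a network, so condition 1 implies condition 3 by Theorem 2.3. It remains to derive condition 2 from condition 3. We begin with some definitions and three lemmas. The vector spaces in this appendix are finite and over $\mathbb F_2$.

A *colouring* $\kappa$ of a space $Y$ assigns a colour to each vector, with the zero vector having a colour of its own. Two colourings $\kappa,\kappa'$ are *$k$-equivalent* if, for every function $\beta$ from $\mathbb F_2^k$ to the colours, as many linear maps $\alpha:\mathbb F_2^k\to Y$ satisfy $\kappa\alpha=\beta$ as satisfy $\kappa'\alpha=\beta$. This relation is preserved by merging colours. It is also preserved by direct sums, when a vector is coloured by the tuple of colours of its components.

Let $z\in Y$, and let $M_0\subseteq\dots\subseteq M_D$ be subsets containing $0$ but not $z$. This chain defines a colouring. A nonzero vector of $M_D$ has as its colour the least $j$ for which it lies in $M_j$, called its *rank*. The vector $z$ has the colour *out*, and all remaining nonzero vectors share one further colour.

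A *$(k,D)$-switch* consists of a space $Y$, a vector $z$, and two such chains $(M_j)$ and $(M'_j)$ with $k$-equivalent colourings, such that
$$z\in\operatorname{span}M_0,\qquad \operatorname{span}M'_j\subseteq M'_{j+1}\quad(j<D).$$
We call the first colouring *fast* and the second *slow*. We allow $D=\infty$, with $M_D$ read as the union of the chain.

Switches will be built from a parity relation that cannot be seen locally, an idea taken from Cai, Fürer and Immerman [4]. The enlargement of a structure so that local maps extend to automorphisms is in the spirit of Hrushovski [8]. Say that $z$ is *$\rho$-far* from $M$ if it is not in the span of any $\rho$ or fewer elements of $M$.

**Lemma A.1.** *Let $0\in M\subseteq Y$ and $\rho\ge1$, and let $z$ be $k(\rho+1)$-far from $M$. There are a space $Y^+\supseteq Y$, a set $M^+$ with $M\subseteq M^+\subseteq Y^+$, and a linear map $\varphi:Y\to Y^+$, with the following properties.*

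1. *$\ker\varphi=\langle z\rangle$ and $\varphi(Y)\subseteq M^+$.*
2. *On the span of any $k$ or fewer elements of $M$, the map $\varphi$ agrees with a linear automorphism of $Y^+$ which preserves $M^+$ and $z$.*
3. *$z$ is $\rho$-far from $M^+$.*
4. *Every linear automorphism of $Y$ preserving $M$ and $z$ extends to one of $Y^+$ preserving $M^+$.*

**Proof.** Let $U=Y/\langle z\rangle$, and write $\bar y$ for the image of $y$ in $U$. Let $\mathcal T$ be the set of subspaces spanned by at most $k$ elements of $M$, including the zero subspace. Each of them maps injectively to $U$. For each $\tau\in\mathcal T$ take a copy $s_\tau(U)$ of $U$, and set
$$Y^+=\Bigl(Y\oplus\bigoplus_{\tau\in\mathcal T}s_\tau(U)\Bigr)\Big/\bigl\langle\,y+s_\tau(\bar y):\ \tau\in\mathcal T,\ y\in\tau\,\bigr\rangle .$$
If a sum of relations $\sum_\tau(y_\tau+s_\tau(\bar y_\tau))$ lies in $Y$, then every $\bar y_\tau$ is zero, and so is every $y_\tau$. Thus $Y$ embeds in $Y^+$. There is a linear map $\pi:Y^+\to U$ with $\pi(y)=\bar y$ on $Y$ and $\pi s_\tau=\mathrm{id}$. Define
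$$M^+=\{s_{\tau_1}(u)+\dots+s_{\tau_j}(u):\ u\in U,\ j\text{ odd},\ \tau_1,\dots,\tau_j\in\mathcal T\},\qquad \varphi(y)=s_0(\bar y).$$
Each $y\in M$ equals $s_{\langle y\rangle}(\bar y)$, so $M\subseteq M^+$. Property 1 is immediate.

For property 2, let $\gamma_\tau=\mathrm{id}+(s_\tau+s_0)\pi$. Since $\pi\gamma_\tau=\pi$, we have $\gamma_\tau^2=\mathrm{id}$. The map $\gamma_\tau$ fixes $z$. It preserves $M^+$, because it adds two terms to a sum of odd length. For $y\in\tau$ we have $\gamma_\tau(y)=y+y+s_0(\bar y)=\varphi(y)$.

For property 3, take at most $\rho$ elements of $M^+$, and let $U'$ be the span of their images under $\pi$. Let $Y'$ be the span of all $y\in\bigcup_{\tau\in\mathcal T}\tau$ with $\bar y\in U'$. Then $\dim Y'\le\rho+1$, so $Y'$ lies in the span of at most $k(\rho+1)$ elements of $M$. Hence $z\notin Y'$. Choose a linear form $f$ on $Y$ which vanishes on $Y'$ and has $f(z)=1$.

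For each $\tau$, choose a linear form $f_\tau$ on $U$ which vanishes on $U'$ and satisfies $f_\tau(\bar y)=f(y)$ for $y\in\tau$. These two requirements are consistent by the definition of $Y'$. The forms $f$ and $f_\tau$ together define a linear form on $Y^+$. It vanishes on the chosen elements of $M^+$ but not on $z$, which proves property 3.

For property 4, extend an automorphism $\sigma$ by $s_\tau(u)\mapsto s_{\sigma\tau}(\bar\sigma u)$, where $\bar\sigma$ is the induced map on $U$. This preserves the relations and the set $M^+$. □

**Lemma A.2.** *A $(k,D)$-switch exists for all positive integers $k$ and $D$. A $(1,\infty)$-switch also exists.*

**Proof.** For the second statement take $Y=\mathbb F_2^3$ and $z=111$, with $M_j=\{000,100,010,001\}$ and $M'_j=\{000,110,101,011\}$ for all $j$.

For the first, put $\rho_D=1$ and $\rho_j=k(\rho_{j+1}+1)$ for $j<D$. Let $Y_0=\mathbb F_2^{\rho_0+1}$, let $M_0$ consist of zero and the unit vectors, and let $z=\mathbf 1$. Apply Lemma A.1 $D$ times. This gives spaces $Y_0\subseteq\dots\subseteq Y_D=Y$, sets $M_0\subseteq\dots\subseteq M_D$, and maps $\varphi_j:Y_j\to Y_{j+1}$, with $z$ being $\rho_j$-far from $M_j$. Set
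$$M'_j=\varphi_{D-1}\cdots\varphi_j(M_j)\quad(j<D),\qquad M'_D=M_D .$$
Since $\varphi_j(Y_j)\subseteq M_{j+1}$, the subspace $\varphi_{D-1}\cdots\varphi_j(Y_j)$ lies between $M'_j$ and $M'_{j+1}$. Clearly $z\in\operatorname{span}M_0$. It remains to prove $k$-equivalence.

We pass from the first chain to the second in $D$ moves. Move $j$, for $j=0,\dots,D-1$, applies $\varphi_j$ to the current members with indices $0,\dots,j$. Before this move, these members are subsets of $M_j$, and the later members are still $M_{j+1},\dots,M_D$. The map $\varphi_j$ is injective on $M_j$, because $\rho_j\ge2$. We show that each move preserves the $k$-equivalence class.

Let the *base colour* of a vector record whether it is $0$, whether it is $z$, and which of $M_{j+1},\dots,M_D$ contain it. Attach a label $m\in M_j$ to the vector $m$ before the move, and to the vector $\varphi_j(m)$ after it. On both sides the colour of a vector is the same function of its base colour and its label or lack of label.

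By inclusion–exclusion over the unlabelled positions, it is enough to compare the following two counts. Prescribe base colours on $\mathbb F_2^k$, and labels $m_v$ for $v$ in a subset $J\subseteq\mathbb F_2^k$. Among the linear maps $\alpha$ with these base colours, count those with $\alpha(v)=m_v$ on $J$, and those with $\alpha(v)=\varphi_j(m_v)$ on $J$.

(a) Suppose that the $m_v$ span a space of dimension at most $k$. Property 2 and repeated use of property 4 give an automorphism of $Y$ which preserves base colours and sends each $m_v$ to $\varphi_j(m_v)$. Composition with it shows that the counts agree.

(b) Otherwise some $k+1$ of the $m_v$ are independent. Their span does not contain $z$, since $\rho_j\ge k+1$. Their images under $\varphi_j$ are therefore independent too, and both counts are zero. □

Now let $\kappa_1,\dots,\kappa_t$ be colourings of one space. We let the letter $a$ act on sets of colours by
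$$S\longmapsto S\cup\kappa_a\bigl(\operatorname{span}\kappa_a^{-1}(S)\bigr).\tag{3}$$

**Lemma A.3.** *Let $L$ satisfy condition 3, and suppose that $L$ is nonempty and does not contain the empty word. There are a space $Q$, pairwise $k$-equivalent colourings $\kappa_1,\dots,\kappa_t$ of $Q$, and distinct colours "start" and "final" of nonzero vectors, with the following property. Applying the letters of $w$ in turn to $\{\text{start}\}$ gives a set containing "final" exactly when $w\in L$.*

**Proof.** If $k=1$, let $D=\infty$. Otherwise let $D\ge1$ bound the lengths of the words outside $L$. By Higman's lemma $L$ has finitely many minimal words. A word lies in $L$ exactly when it contains one of them as a subsequence.

For each nonempty prefix $p$ of a minimal word, take a copy $Y_p$ of a $(k,D)$-switch, and let $Q=\bigoplus_pY_p$. Write $p^-$ for $p$ with its last letter removed. To define $\kappa_a$, give $Y_p$ the fast colouring if $p$ ends in $a$ and the slow colouring otherwise, and colour $Q$ by tuples. Then merge colours as follows.

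* The tuple with rank 0 in position $p$ and the zero colour elsewhere is given the name $p^-$.
* The tuple with *out* in position $p$ and the zero colour elsewhere is given the name $p$.
* The empty word is renamed "start", and all minimal words are renamed "final".

The resulting colourings are $k$-equivalent.

Suppose that the colour $p^-$ has been reached and that the next letter is the last letter of $p$. The fast colouring of $Y_p$ then produces the colour $p$. Hence every $w\in L$ reaches "final".

Now let $w\notin L$, so that $|w|\le D$. Let $\Pi_j$ be the set of prefixes of minimal words, including the empty one, which are subsequences of $w_1\cdots w_j$. Let $S_j$ be the set of tuples whose entry in each position $p$ is

* arbitrary, if $p\in\Pi_j$;
* the zero colour or a rank at most $j$, if $p\notin\Pi_j$ and $p^-\in\Pi_j$;
* the zero colour, if $p^-\notin\Pi_j$.

A tuple named by a prefix lies in $S_j$ exactly when that prefix lies in $\Pi_j$, and no minimal word lies in $\Pi_j$. Thus $S_j$ is a union of merged colours which contains "start" but not "final". Also $S_j\subseteq S_{j+1}$.

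We check in each position $p$ that the letter $w_{j+1}$ maps $S_j$ into $S_{j+1}$. If $p\in\Pi_{j+1}$, there is nothing to prove. If $p^-\notin\Pi_j$, the components being added are all zero. In the remaining case $p^-\in\Pi_j$ and $p\notin\Pi_{j+1}$, so $w_{j+1}$ is not the last letter of $p$. The slow colouring is then in use, and $\operatorname{span}M'_j\subseteq M'_{j+1}$ gives the required bound on the rank. Hence $w$ does not reach "final". □

We now turn to the main part of the proof. If $L$ is empty, take every $P_a$ to be the trivial representation of $W_2$; all networks are then constant. If $L$ contains the empty word, then it contains every word, and we take $P_a=P_C$ with $C=\mathbb F_2^2$. In all other cases we apply Lemma A.3 and convert colours into weights.

*Step 1: the codes.* Let $q=|Q|$. Assign distinct even integers $h\ge0$ to the colours of nonzero vectors, with $h(\text{start})=0$ and with the largest value $h^*$ going to "final". Put $\ell=2qh^*$. For each linear form $\lambda$ on $Q$, including zero, define
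$$\mu_a(\lambda)=\ell-2\sum_{y\ne0}h(\kappa_a(y))\,(-1)^{\lambda(y)} .$$
This is a non-negative integer. Orthogonality of characters gives
$$\sum_\lambda\mu_a(\lambda)=\ell q,\qquad \sum_{\lambda:\,\lambda(y)=1}\mu_a(\lambda)=\tfrac12\ell q+q\,h(\kappa_a(y))\quad(y\ne0).$$

For $\xi\in\mathbb F_2^q$, $\eta\in\mathbb F_2^\ell$ and $y\in Q$, let $c_a(\xi,\eta,y)$ be the vector made up of four parts:

1. the $q$ entries of $\xi$;
2. the $\ell q$ entries $\eta_j+\lambda(y)$, for all $j$ and $\lambda$;
3. the entry $\lambda(y)$ repeated $\mu_a(\lambda)$ times, for each $\lambda$;
4. $2h^*q$ zeros.

Its length is $n=(2\ell+2h^*+1)q$, and it depends linearly on $(\xi,\eta,y)$. When $y\ne0$, the second part has weight $\ell q/2$ for every $\eta$. Therefore
$$|c_a(\xi,\eta,y)|=\begin{cases}|\xi|+q|\eta|,&y=0,\\ |\xi|+\bigl(\ell+h(\kappa_a(y))\bigr)q,&y\ne0.\end{cases}\tag{4}$$
Let $C_a$ consist of the vectors $c_a(\xi,\eta,y)+\varepsilon\mathbf 1$ with $\varepsilon\in\mathbb F_2$. By Eq. (4) and the presence of the fourth part, this parametrization is injective. Clearly $C_a$ is a code, and we put $P_a=P_{C_a}$.

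*Step 2: the $P_a$ are $k$-twins.* The weight of a vector of $C_a$ is a function of $(\xi,\eta,\kappa_a(y),\varepsilon)$, and this function does not depend on $a$. By $k$-equivalence there is a bijection of $Q^k$ which takes the $\kappa_a$-colour of each linear combination to the same $\kappa_b$-colour. Leaving the $\xi$, $\eta$ and $\varepsilon$ unchanged extends it to a bijection $C_a^k\to C_b^k$ which satisfies the hypothesis of Lemma 3.1.

*Step 3: the reachable weights.* Intervals below are intervals of integers. For a colour $\nu$ of nonzero vectors, let
$$I(\nu)=\bigl[(\ell+h(\nu))q,\ (\ell+h(\nu)+1)q\bigr].$$
These intervals are pairwise disjoint. The interval $I(\text{start})$ lies in $[0,(\ell+1)q]$, and the others lie above it. A vector with $\varepsilon=0$ has weight at most $(\ell+h^*+1)q<n$. A vector with $\varepsilon=1$ therefore has weight at least $(\ell+h^*)q$, which is the least member of $I(\text{final})$.

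Whichever codes are used at the first two levels, Eqs. (2) and (4) give $R_1=[0,q]$ and $R_2=[0,(\ell+1)q]$. Suppose that at some level
$$R=[0,(\ell+1)q]\cup\bigcup_{\nu\in S}I(\nu),$$
where $S$ contains "start" but not "final". This holds at level 2 with $S=\{\text{start}\}$. The vectors of $C_a$ with weight in $R$ are exactly those with $\varepsilon=0$ and with $y=0$ or $\kappa_a(y)\in S$. Hence the next set $R$ has the same form, with $S$ changed according to Eq. (3) and the zero colour ignored.

It follows that $n\notin R$ up to and including the level at which "final" is first reached. At the next level, take a vector $c$ of the code in use with $|c|\in I(\text{final})$. Since $n-I(\text{final})=I(\text{final})$, the weight of $c+\mathbf 1$ also lies in $R$. The sum of these two vectors is $\mathbf 1$, so $n$ is reached.

By Theorem 3.2, the word $abwc$ is thus perfect exactly when $w$ reaches "final". By Lemma A.3 this happens exactly when $w\in L$. □
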